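# On power-law statistics and hybrid entropy in self-similar systems with overlaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study self-similar measures on the line with a single contraction ratio $\lambda$ and digit probabilities $p_d$, such as biased Bernoulli convolutions. We work in the range $e^{-\mathcal H(p)}<\lambda<\max_d p_d$, where $\mathcal H$ is Shannon's entropy. For all $\lambda$ outside a set of Hausdorff dimension zero, independent of $p$, we prove that the density exceeds $t$ on a set of length comparable to $t^{-\kappa}$. In the non-lattice case we obtain the exact constant. Here $\kappa$ is the order at which Rényi's entropy of the digits equals $\ln(1/\lambda)$. For the same parameters we determine the finite-size scaling of the multifractal partition function near $q=\kappa$. At this order the Tsallis entropy of the coarse-grained density is extensive in the number of cascade steps, while the curdling theorem fails. The singularity exponent becomes uniformly distributed on an interval, and the hybrid entropy selects its midpoint.

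*Keywords:* Multifractals, hybrid entropy, THC entropy, Bernoulli convolutions, heavy-tailed distributions

## 1. Introduction

Rényi's entropy [1] is the standard tool for describing self-similar distributions. The Tsallis–Havrda–Charvát (THC) entropy [2] is used for strongly correlated systems. There one expects a distinguished order $q\neq1$ to make the entropy extensive and to govern power-law tails.

Jizba and Arimitsu [3] proposed a hybrid entropy for systems that have both features. Jizba and Korbel [4] developed its statistics and found heavy-tailed maximizers. Its composition rule holds for independent systems but not in general [5], and we shall need only its explicit form. To evaluate it on multifractals, Ref. [4] relies on the curdling theorem, by which the escort distribution concentrates on one singularity exponent. This raises two questions. Can self-similarity, combined with a non-local mechanism, produce a power law and a distinguished order by itself? If so, what does the hybrid entropy measure at that order?

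Self-similar measures with overlaps are a natural place to ask. They obey an exact scaling relation, yet the mass of one small cell is collected from exponentially many branches of the cascade. Solomyak [6] and Peres and Solomyak [7] proved absolute continuity of typical Bernoulli convolutions. Building on Hochman's work [8], Shmerkin [9] reduced the exceptional set to dimension zero. Higher integrability was obtained in [10], and Shmerkin [11] then showed that the typical density belongs to $L^q$ for all $q$ below a critical order $\kappa$. Integrability has recently been established for classes of algebraic ratios as well [12], in several cases with the sharp threshold [13, 14].

These results locate $\kappa$. An integrability threshold, however, controls the tail of the density only up to a factor $t^{o(1)}$. Moreover, the scaling exponent $\tau(q)$ has a corner at $\kappa$ (see Barral and Feng [15]). The hybrid entropy involves a derivative in $q$, so $\tau$ does not determine it there even to leading order.

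For random recursions and random cascades, exact power laws are known from the work of Kesten [16], Goldie [17], Guivarc'h [18] and Liu [19]. For cascades the proofs use the independence of different branches. In a self-similar measure the branches are weighted translates of one deterministic function. The aim of this paper is to find a substitute for independence and so describe the critical point itself. We do this for equal contraction ratios on the line, outside a zero-dimensional set of ratios. To our knowledge, neither the weak-$L^\kappa$ bound nor the critical asymptotics was known for typical overlapping measures.

Section 2 fixes the notation and quotes the three published results that we use. Section 3 states the theorems and the overlap estimate behind them. The power law is derived in Section 4 and the entropies are computed in Section 5. Section 6 contains conclusions. Three appendices bound the exceptional set and prove the overlap estimate.

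## 2. Brief review of overlapping multifractals

Throughout, $C$ and $c$ are positive constants that may change from line to line. The sign $\asymp$ means equality up to such constants, and Leb is Lebesgue measure.

### 2.1. Entropies of a coarse-grained measure

A grid of mesh $\varepsilon$ is a partition of the line into half-open cells $I$ of length $\varepsilon$, with arbitrary offset. Given a probability measure $\mu$, let $F$ be the function equal to $\mu(I)/\varepsilon$ on $I$, and put

$$Z(q)=\sum_I\mu(I)^q,\qquad \mathcal M(q)=\int F^q\,dx=\varepsilon^{1-q}Z(q).\tag{1}$$

The THC entropy of the density $F$ is $(\mathcal M(q)-1)/(1-q)$. The singularity exponent of a cell is $a=\ln\mu(I)/\ln\varepsilon$. We write $\langle\cdot\rangle_q$ for the mean in the escort distribution $\mu(I)^q/Z(q)$. The hybrid entropy $\mathcal D_q$ is a function of the Aczél–Daróczy entropy $\mathcal A_q$ [20]:

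$$\mathcal D_q=\frac{e^{(1-q)\mathcal A_q}-1}{1-q},\qquad \mathcal A_q=-\frac{Z'(q)}{Z(q)}=\langle a\rangle_q\ln\frac1\varepsilon .\tag{2}$$

### 2.2. Self-similar measures and the critical order

Fix a finite set $\Sigma\subset\mathbb R$ of at least two digits. After a translation, $0\in\Sigma$. Let $X_0,X_1,\dots$ be independent digits with probabilities $p_d>0$. For $0<\lambda<1$, let $\mu$ be the law of $\sum_{j\ge0}\lambda^jX_j$. Splitting according to the first digit gives

$$\mu=\sum_d\mu_d,\qquad \mu_d(B)=p_d\,\mu\big((B-d)/\lambda\big).\tag{3}$$

If $\mu$ has a density $f$, then $\mu_d$ has the density $f_d(x)=(p_d/\lambda)f((x-d)/\lambda)$.

We assume that

$$e^{-\mathcal H(p)}<\lambda<\max_d p_d,\qquad \mathcal H(p)=-\sum_dp_d\ln p_d.\tag{4}$$

This interval is non-empty for every non-uniform $p$. Put

$$\chi=\ln(1/\lambda),\qquad \Lambda(q)=\lambda^{1-q}\sum_dp_d^q .$$

The function $\Lambda$ is convex and $\Lambda(1)=1$. By (4), $\Lambda'(1)<0$ and $\Lambda(\infty)=\infty$. Hence there is a unique $\kappa>1$ with $\Lambda(\kappa)=1$. Equivalently, Rényi's entropy of $p$ of order $\kappa$ equals $\chi$. We set

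$$\varrho_d=\lambda^{1-\kappa}p_d^\kappa,\qquad v=\Lambda'(\kappa)=\sum_d\varrho_d\ln\frac{p_d}{\lambda}>0,\qquad a_-=1-\frac v\chi\in(0,1).\tag{5}$$

The vector $\varrho$ is the escort distribution of the digits, and $\mathcal H(\varrho)=\chi-\kappa v<\chi$. We say that a grid has *level* $n$ if $\lambda^{n+1}<\varepsilon\le\lambda^n$.

### 2.3. Three known results

**Shmerkin's theorem** [11, Theorem 6.6]. Consider finitely many maps $x\mapsto rx+t_i$ with $0<r<1$. Suppose that, for some $c>0$ and infinitely many $k$, compositions along different words of length $k$ have translation parts at least $c^k$ apart. Then for any probability vector $w$ and any $q>1$, the self-similar measure satisfies

$$\tau(q):=\liminf_{\varepsilon\to0}\frac{\ln Z(q)}{\ln\varepsilon}=\min\Big\{q-1,\ \frac{\ln\sum_iw_i^q}{\ln r}\Big\}.$$

When this applies to $\mu$, the slope of $\tau$ jumps from $1$ to $a_-$ at $\kappa$.

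**The Erdős–Kahane estimate** [9, Proposition 2.2]. For every $b>1$ outside a set of Hausdorff dimension zero, there is $l$ with the following property. For all large $N$ and all $t\in[1,b]$, at least $N/l$ of the numbers $tb^j$, $0\le j<N$, have distance at least $1/l$ from $\mathbb Z$.

**Goldie's theorem** [17, Theorem 2.3]. Let $W>0$ take finitely many values, with $\ln W$ not supported on any lattice $h\mathbb Z$. Suppose that $\mathbb EW^\alpha=1$ for some $\alpha>0$. Let $Y\ge0$ be independent of $W$, and put $V(t)=\mathbb P(Y>t)-\mathbb P(WY>t)$. If $\int_0^\infty|V(t)|t^{\alpha-1}dt<\infty$, then

$$\lim_{t\to\infty}t^\alpha\,\mathbb P(Y>t)=\frac{\int_0^\infty V(t)\,t^{\alpha-1}dt}{\mathbb E[W^\alpha\ln W]}.$$

## 3. Regular ratios and main results

Let $\Sigma'=\Sigma-\Sigma$, so that $\Sigma\subset\Sigma'$. For a word $u=u_0\dots u_{m-1}$, write $x_u=\sum_{j<m}\lambda^ju_j$. We call $\lambda$ *regular* if it satisfies three conditions.

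- **(R1)** There is $c>0$ such that, for all large $m$, distinct words $e,e'\in(\Sigma')^m$ satisfy $|x_e-x_{e'}|\ge c^m$.
- **(R2)** There is $\sigma_*>0$ such that, for all large $m$, we have $|x_e|>\lambda^{m/2}$ whenever $e\in(\Sigma')^m$ has $e_0\ne0$ and at most $\sigma_*m$ non-zero entries.
- **(R3)** For each integer $K\ge1$ there is $\gamma>0$ such that $\sum_{j\ge0}\operatorname{dist}(\lambda^{Kj}\xi,\mathbb Z)^2\ge\gamma\ln|\xi|$ for all large $|\xi|$.

Condition (R1) is Hochman's exponential separation [8] for the difference digits. Condition (R2) says that two branches can stay close only if their digits differ at a positive fraction of positions. Condition (R3) gives Fourier decay. None of the three involves $p$.

**Proposition 1.** *For every $\Sigma$, the non-regular ratios form a set of Hausdorff dimension zero.*

This is proved in Appendix A. Our main results are the following.

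**Theorem 1.** *Let $\lambda$ be regular and assume (4). Then $\mu$ has a density $f$, and*

$$\mathcal C=\int\Big(f^\kappa-\sum_df_d^\kappa\Big)dx\tag{6}$$

*is finite and positive. As $t\to\infty$, we have $\operatorname{Leb}\{f>t\}\asymp t^{-\kappa}$. If the numbers $\ln(p_d/\lambda)$ do not all lie in one lattice $h\mathbb Z$, then*

$$\lim_{t\to\infty}t^\kappa\operatorname{Leb}\{f>t\}=\frac{\mathcal C}{\kappa v}.\tag{7}$$

**Theorem 2.** *Let $\lambda$ be regular and assume (4). There is an analytic function $\mathcal C(q)$ on a complex disc about $\kappa$, with $\mathcal C(\kappa)=\mathcal C$, such that*

$$\mathcal M(q)=\mathcal C(q)\sum_{k=0}^{n-1}\Lambda(q)^k+O\big(1+\Lambda(\operatorname{Re}q)^n\big),\tag{8}$$

*uniformly in that disc and over all grids of level $n$. Moreover, as $n\to\infty$:*

*(a) $\mathcal M(\kappa)=\mathcal Cn+O(1)$. Among the orders $q>1$, only $\kappa$ gives $F$ a THC entropy whose modulus is comparable to $n$.*

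*(b) Under the escort distribution of order $\kappa$, the exponent $a$ converges in law to the uniform distribution on $[a_-,1]$.*

*(c) If $q=\kappa+s/(vn)$ with $s$ real and bounded, then*

$$\mathcal A_q=\Big[1-(1-a_-)\Big(\frac1{1-e^{-s}}-\frac1s\Big)\Big]\ln\frac1\varepsilon+O(1).\tag{9}$$

*At $s=0$ this reads $\mathcal A_\kappa=\frac12(1+a_-)\ln(1/\varepsilon)+O(1)$. Equivalently,*

$$1+(1-\kappa)\mathcal D_\kappa\asymp\varepsilon^{(\kappa-1)(1+a_-)/2}.$$

For example, take $\Sigma=\{0,1\}$ and $p=(0.8,0.2)$. All these conclusions, including (7), then hold for $0.607<\lambda<0.8$ outside a zero-dimensional set. Some exceptions are unavoidable: by Erdős's argument [21], this measure is singular when $1/\lambda$ is the golden mean.

The main difficulty is the finiteness of (6), since $f^\kappa$ and all the $f_d^\kappa$ have infinite integrals. We must show that two branches are rarely large at the same point. Let $B_n(x)=[x-\lambda^n,x+\lambda^n]$, and let $J_n(x)$ be the *second largest* of the numbers $\lambda^{-n}\mu_d(B_n(x))$, $d\in\Sigma$.

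**Proposition 2 (overlap estimate).** *Let $\lambda$ be regular and assume (4). For every $\theta>0$ there are $\delta,C>0$ such that, for all $n$,*

$$\big\|(J_n-e^{\theta n})_+\big\|_\kappa\le Ce^{-\delta n}.\tag{10}$$

This is proved in Appendix C. We also need the following subcritical regularity, for some $\gamma_1>0$:

$$f\in L^q\quad(1\le q<\kappa),\qquad \|f(\cdot+y)-f\|_1\le C|y|^{\gamma_1}.\tag{11}$$

It follows by the methods of [9–11], and Appendix B includes the derivation.

## 4. Distribution of the density

### 4.1. The second largest branch

For a given grid, let $F_d$ be the cell average of $f_d$, so that $F=\sum_dF_d$. Let $J[F]$ and $J[f]$ be the pointwise second largest of the $F_d$ and of the $f_d$, respectively.

**Lemma 1.** *There is $\kappa_+>\kappa$ such that $J[f]$ and the functions $J[F]$, over all grids of level $n\ge0$, are uniformly bounded in $L^{\kappa_+}$.*

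*Proof.* Take $\theta=\gamma_1\chi/(2\kappa+2)$ in (10). For large $t$, put $n_t=\lceil(\ln t)/(2\theta)\rceil$. If $n\le n_t$, then $e^{\theta n}\le t/2$, and so

$$\operatorname{Leb}\{J_n>t\}\le Ct^{-\kappa}e^{-\kappa\delta n}.$$

This set is empty unless $\lambda^{-n}>t$. Therefore

$$\operatorname{Leb}\{J_n>t\}\le Ct^{-\kappa-\kappa\delta/\chi}\qquad(n\le n_t).\tag{12}$$

Since $J[F]\le J_n/\lambda$, this bounds $\operatorname{Leb}\{J[F]>t/\lambda\}$ for grids of level $n\le n_t$.

By (11), both $F_d$ and $\frac12\lambda^{-n}\mu_d(B_n(\cdot))$ lie within $C\lambda^{\gamma_1n}$ of $f_d$ in $L^1$. The second largest coordinate is a Lipschitz function of a vector. For grids of level $n>n_t$ we thus have

$$\|J[F]-\tfrac12J_{n_t}\|_1\le C\lambda^{\gamma_1n_t}\le Ct^{-\kappa-1},$$

and the same holds for $J[f]$. Markov's inequality and (12) now give a uniform tail bound with an exponent larger than $\kappa$. All these functions are supported in one bounded interval, so the lemma follows. ∎

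For $y\in[0,\infty)^\Sigma$, define $\Gamma_q(y)=(\sum_dy_d)^q-\sum_dy_d^q$. Put

$$\mathcal C(q)=\int\Gamma_q\big((f_d)_d\big)\,dx,\qquad \mathcal C_{\rm grid}(q)=\int\Gamma_q\big((F_d)_d\big)\,dx.$$

**Lemma 2.** *On a disc $|q-\kappa|<\rho$, the first integral converges absolutely and is analytic. Uniformly in this disc and over grids of level $n$, we have $\mathcal C_{\rm grid}(q)=\mathcal C(q)+O(e^{-cn})$. Moreover, $\mathcal C(\kappa)>0$.*

*Proof.* Choose $0<\rho<\min\{1,\kappa-1\}$ and $1<\kappa_-<\kappa$ such that

$$\frac1{r}:=\frac{\kappa+\rho-1}{\kappa_-}+\frac1{\kappa_+}<1.$$

Comparing $\sum_dy_d$ with its largest term shows that, in the disc,

$$\big|\Gamma_q\big((F_d)_d\big)\big|\le C(1+F)^{\kappa+\rho-1}J[F],$$

and likewise for $f$. We have $\|F\|_{\kappa_-}\le\|f\|_{\kappa_-}<\infty$. By Lemma 1 and Hölder's inequality, these majorants are bounded in $L^r$. This gives convergence and analyticity.

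Let $t\ge1$. Where $F,f\le t$, the two integrands differ by at most $Ct^\kappa\sum_d|F_d-f_d|$. The remaining set has length at most $2/t$. Hence

$$|\mathcal C_{\rm grid}(q)-\mathcal C(q)|\le Ct^\kappa\lambda^{\gamma_1n}+Ct^{-(1-1/r)},$$

and we take $t=\lambda^{-\gamma_1n/(2\kappa)}$.

Finally, $\Gamma_\kappa\ge0$, with equality only when at most one coordinate is non-zero. If $\mathcal C(\kappa)=0$, the sets $\{f_d>0\}$ are essentially disjoint. Each has length $\lambda\operatorname{Leb}\{f>0\}$, so $\lambda|\Sigma|=1$. This contradicts $\ln|\Sigma|\ge\mathcal H(p)>\chi$. ∎

### 4.2. The power law

We now prove Theorem 1 by size biasing, as Liu [19] did for random cascades. Write a random point with law $\mu$ as $X=X_0+\lambda X'$, and set

$$Y=f(X),\qquad Y'=f(X'),\qquad W=p_{X_0}/\lambda,\qquad \alpha=\kappa-1.$$

Then $Y'$ has the law of $Y$ and is independent of $W$. Also $WY'=f_{X_0}(X)\le Y$ almost surely. By (5), $\mathbb EW^\alpha=1$ and $\mathbb E[W^\alpha\ln W]=v$. The function $V(t)=\mathbb P(Y>t)-\mathbb P(WY'>t)$ is non-negative, and

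$$\alpha\int_0^\infty V(t)t^{\alpha-1}dt=\mathbb E\big[Y^\alpha-(WY')^\alpha\big]=\sum_d\int(f^\alpha-f_d^\alpha)f_d\,dx=\mathcal C.\tag{13}$$

By Lemma 2 this is finite and positive. In the non-lattice case, Goldie's theorem gives $t^\alpha\mathbb P(Y>t)\to\mathcal C/(\alpha v)$. Formula (7) then follows from

$$\operatorname{Leb}\{f>t\}=\mathbb E[Y^{-1};Y>t]=\frac{\mathbb P(Y>t)}t-\int_t^\infty\frac{\mathbb P(Y>y)}{y^2}\,dy.\tag{14}$$

For the general case, put $\varphi(s)=e^{\alpha s}V(e^s)$, so that $\int\varphi=\mathcal C/\alpha$. Let $\mathcal U$ be the expected occupation measure of the random walk from $0$ with steps $\ln(p_d/\lambda)$ and probabilities $\varrho_d$. Since $\mathbb E\ln W<0$, products of independent copies of $W$ tend to zero. Iterating the definition of $V$ therefore gives

$$e^{\alpha s}\,\mathbb P(Y>e^s)=\int\varphi(s-y)\,\mathcal U(dy).\tag{15}$$

The walk has bounded steps and drift $v>0$. If $h_0$ is its largest step, then $\mathcal U([y,y+h_0])$ is bounded in $y$, and it is at least $1$ for $y\ge0$. The integral of (15) over $[s,s+h_0]$ thus lies between $\int_{-\infty}^s\varphi$ and a constant. By monotonicity, $\mathbb P(Y>t)\asymp t^{-\alpha}$.

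The middle expression in (14) lies between $(bt)^{-1}\mathbb P(t<Y\le bt)$ and $t^{-1}\mathbb P(Y>t)$. For a large fixed $b$, both are comparable to $t^{-\kappa}$. This proves Theorem 1. ∎

## 5. Entropies at the critical order

### 5.1. The partition function

We turn to Theorem 2. The map $x\mapsto(x-d)/\lambda$ sends a grid of level $n$ to one of level $n-1$. Let $\mathcal M_d$ be the moment (1) of $\mu$ for the new grid. By (3),

$$\mathcal M(q)=\mathcal C_{\rm grid}(q)+\sum_d\lambda^{1-q}p_d^q\,\mathcal M_d(q).\tag{16}$$

Iterate this identity $n$ times. At depth $k$ the coefficients sum to $\Lambda(q)^k$, and their moduli sum to $\Lambda(\operatorname{Re}q)^k$. By Lemma 2, each cross term at that depth equals $\mathcal C(q)+O(e^{-c(n-k)})$. The final moments belong to grids of level $0$ and are bounded. Summing over $k$ gives (8).

For $q=\kappa+s/(vn)$ we have $\ln\Lambda(q)=s/n+O(n^{-2})$. Hence

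$$\mathcal M\Big(\kappa+\frac s{vn}\Big)=\mathcal C\,n\,g(s)+O(1),\qquad g(s)=\int_0^1e^{sx}dx,\tag{17}$$

uniformly for $s$ in compact subsets of $\mathbb C$.

### 5.2. Extensivity of THC entropy

Setting $s=0$ gives $\mathcal M(\kappa)=\mathcal Cn+O(1)$. For $1<q<\kappa$ we have $\mathcal M(q)\le\int f^q<\infty$. For $q>\kappa$ the cross terms in (16) are non-negative, so $\mathcal M(q)\ge c\Lambda(q)^n$ grows exponentially. This proves (a).

### 5.3. Failure of curdling and the hybrid entropy

By (17), for real $y$,

$$\big\langle e^{iy\ln F/(vn)}\big\rangle_\kappa=\frac{\mathcal M(\kappa+iy/(vn))}{\mathcal M(\kappa)}\longrightarrow g(iy).$$

The limit is the characteristic function of the uniform law on $[0,1]$. Since $a=1-\ln F/\ln(1/\varepsilon)$ and $\ln(1/\varepsilon)=n\chi+O(1)$, statement (b) follows.

Cauchy's estimate allows us to differentiate (17) in $s$ with an error $O(1)$. For real $s$ we have $g(s)>0$, and thus

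$$\mathcal A_q=\ln\frac1\varepsilon-\frac{\mathcal M'(q)}{\mathcal M(q)}=\ln\frac1\varepsilon-vn\,\frac{g'(s)}{g(s)}+O(1).$$

This is (9), and Theorem 2 is proved. ∎

The uniform law has a simple reading. The $k$-th term of (8) describes cells whose density grows along one branch for $k$ steps and then levels off. At $q=\kappa$ all values of $k$ carry the same weight.

## 6. Conclusions and outlooks

For regular ratios in the range (4), the three entropies discussed in [4] describe one critical point. Rényi's entropy of the digits fixes the order $\kappa$, which is also the exponent of the power law. THC entropy of the coarse-grained density is extensive at this order, and its rate contains the same constant $\mathcal C$ as the tail. The hybrid entropy resolves the transition through the scaling function (9).

Two restrictions remain. We have exhibited no explicit regular ratio, and in particular we do not know whether (R2) holds for rational ratios in the range (4). The proof also uses the convolution structure of $\mu$, so unequal contraction ratios require a further idea.

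## Appendix A. Size of the exceptional set

Condition (R3) follows from the Erdős–Kahane estimate with $b=\lambda^{-K}$ and $|\xi|=tb^N$. Its exceptional set is a countable union of zero-dimensional sets.

For (R1) and (R2), it suffices to consider $\lambda\in[\lambda_1,\lambda_2]\subset(0,1)$. Let $P$ be a polynomial with coefficients in a fixed finite set and $P(0)\ne0$. By Jensen's formula, $P$ has at most $N_0$ zeros $z_i$ in the disc $|z|<(1+\lambda_2)/2$, where $N_0\ge1$ does not depend on $P$.

Divide $P$ by the Blaschke product of these zeros for that disc. The quotient is zero-free and uniformly bounded, and its modulus at $0$ is bounded below. Harnack's inequality gives

$$|P(\lambda)|\ge c\prod_i|\lambda-z_i|\qquad(\lambda_1\le\lambda\le\lambda_2).$$

For small $t$, the set $\{\lambda\in[\lambda_1,\lambda_2]:|P(\lambda)|\le t\}$ is therefore covered by $N_0$ intervals of length $Ct^{1/N_0}$.

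Suppose that (R1) fails, and fix any small $c_0>0$. Remove the initial power of $\lambda$ from $x_e-x_{e'}$. For infinitely many $m$, one of at most $|\Sigma'|^{2m}$ such polynomials then has modulus at most $(c_0/\lambda_1)^m$ at $\lambda$. These ratios form a set of dimension at most $2N_0\ln|\Sigma'|/\ln(\lambda_1/c_0)$. Now let $c_0\to0$.

Suppose that (R2) fails, and fix any small $\sigma>0$. There are at most $e^{\phi(\sigma)m}$ words in $(\Sigma')^m$ with at most $\sigma m$ non-zero entries, where $\phi(\sigma)\to0$ as $\sigma\to0$. For infinitely many $m$, one of them has $e_0\ne0$ and $|x_e|\le\lambda_2^{m/2}$. The dimension is thus at most $2N_0\phi(\sigma)/\ln(1/\lambda_2)$. Letting $\sigma\to0$ proves Proposition 1. ∎

## Appendix B. Basic properties of coarse-grained norms

From now on $\lambda$ is regular and (4) holds. For a finite positive measure $\alpha$ and $1\le q\le\infty$, put

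$$\|\alpha\|_{q,m}=\big\|\lambda^{-m}\alpha(B_m(\cdot))\big\|_q\asymp\lambda^{-m(1-1/q)}\Big(\sum_I\alpha(I)^q\Big)^{1/q}.$$

The sum runs over any grid of level $m$, with a maximum in its place when $q=\infty$. This quantity is monotone and subadditive in $\alpha$.

Let $\beta^{(m)}$ be the image of a measure $\beta$ under $x\mapsto\lambda^mx$, and let $R=\max_{e\in\Sigma'}|e|/(1-\lambda)$. Then

$$\|\alpha*\beta\|_{q,m}\le\|\alpha\|_{q,m}\,\beta(\mathbb R),\tag{B.1}$$

$$\|\alpha*\beta^{(m)}\|_{q,m+k}\le C\|\alpha\|_{q,m}\|\beta\|_{q,k}\qquad\text{if }\operatorname{supp}\beta\subset[-R,R].\tag{B.2}$$

The first is Young's inequality. The second is the usual submultiplicativity [22]. To obtain it, cut $\alpha$ along a grid of level $m$ and apply (B.1) to each piece. The resulting functions have boundedly overlapping supports.

**Weighted words.** Let $\omega\ge0$ be a weight on $(\Sigma')^L$, with $\ell^q$ norm $|\omega|_q$. Let $\omega^k$ be the measure that gives mass $\omega(u^1)\cdots\omega(u^k)$ to the point $x_{u^1\dots u^k}$. For fixed $\omega$ and $1<q\le\infty$,

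$$\|\omega^k\|_{q,kL}\le e^{o(k)}\max\big\{|\omega|_1,\ \lambda^{-L(1-1/q)}|\omega|_q\big\}^k.\tag{B.3}$$

For finite $q$, normalize $\omega$ and apply Shmerkin's theorem to the maps $x\mapsto\lambda^Lx+x_u$ with $\omega(u)>0$. They are separated by (R1), and truncation after $k$ steps moves points by at most $R\lambda^{kL}$. The case $q=\infty$ follows from $\|\alpha\|_{\infty,m}\le C\lambda^{-m/q}\|\alpha\|_{q,m}$ on letting $q\to\infty$.

For $u\in\Sigma^m$, write $p_u=\prod_jp_{u_j}$ and $\varrho_u=\prod_j\varrho_{u_j}$. For $U\subset\Sigma^m$, put

$$\nu_U=\sum_{u\in U}p_u\delta_{x_u},\qquad \mu_U=\nu_U*\mu^{(m)},\qquad \nu_m=\nu_{\Sigma^m}.$$

Since $\Lambda(\kappa)=1$, inequalities (B.1)–(B.3) give, uniformly in $U$ and $m\le n$,

$$\|\nu_m\|_{\kappa,m}\le e^{o(m)},\qquad \|\mu_U\|_{\kappa,n}\le e^{o(n)}\|\nu_U\|_{\kappa,m}.\tag{B.4}$$

**Smoothing.** Fix a Schwartz function $\psi$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\psi_m(x)=\lambda^{-m}\psi(\lambda^{-m}x)$. For positive $\alpha$,

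$$\|\alpha*\psi_m\|_q\asymp\|\alpha\|_{q,m}.\tag{B.5}$$

The upper bound follows from the decay of $\psi$. For the lower bound, use the Fejér kernel with spectrum $[-\lambda^{-m},\lambda^{-m}]$. It is non-negative, it is unchanged by convolution with $\psi_m$, and it is at least $c\lambda^{-m}$ for $|x|\le\lambda^m/2$.

Following [9, 10], we set aside a sparse set of digits to supply Fourier decay. Fix $K$, and call the positions divisible by $K$ *reserved*. For a set $A$ of positions, let $\beta_A$ be the law of $\sum_{j\in A}\lambda^jX_j$.

**Lemma 3.** *Given $K$ and $1<q<\infty$, there are $\sigma_0,\delta_0>0$ such that the following holds for all large even $m$. If $A$ contains all but at most $\sigma_0m$ of the reserved positions below $m$, then every finite positive measure $\alpha$ satisfies*

$$\|\alpha*\beta_A*(\psi_m-\psi_{m/2})\|_q\le e^{-\delta_0m}\|\alpha\|_{q,m}.$$

*Proof.* The spectrum of $\psi_m-\psi_{m/2}$ lies in $\lambda^{-m/2}\le|\xi|\le2\lambda^{-m}$. Fix a digit $d\ne0$. Then

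$$|\mathbb Ee^{2\pi i\xi X_0}|\le\exp\big(-c\operatorname{dist}(d\xi,\mathbb Z)^2\big).$$

On the above spectrum, positions $j\ge m$ contribute $O(1)$ to the sum in (R3) for $d\xi$. Hence

$$\sum_{j\in A}\operatorname{dist}(\lambda^jd\xi,\mathbb Z)^2\ge\gamma\chi m/2-\sigma_0m-O(1).$$

Take $\sigma_0=\gamma\chi/4$. Convolution with $\beta_A*(\psi_m-\psi_{m/2})$ then has norm at most $Ce^{-cm}$ on $L^2$, and at most $C$ on $L^1$ and $L^\infty$. By the Riesz–Thorin theorem, its norm on $L^q$ is exponentially small.

Apply this operator to $\alpha*\psi_{m+j_0}$, where $j_0$ is fixed with $\lambda^{-j_0}\ge2$. The factor $\psi_{m+j_0}$ does not change the result, and (B.5) finishes the proof. ∎

**Derivation of (11).** Let $1<q<\kappa$. Choose $K\ge2$ with $\lambda^{1-q}\Lambda(q)^{K-1}\le1$. Let $\nu'_m$ be the law of $\sum\lambda^jX_j$ over the unreserved positions $j<m$. Apply (B.3) to the weight $\omega(0u)=p_u$, $u\in\Sigma^{K-1}$. For $m$ divisible by $K$, this gives

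$$\|\nu'_m\|_{q,m}\le e^{o(m)}.\tag{B.6}$$

Lemma 3 and (B.1) then yield $\|\mu*(\psi_{2m}-\psi_m)\|_q\le e^{-2\delta_0m+o(m)}$. Summing over $m,2m,4m,\dots$ shows that $\mu$ has a density $f\in L^q$ with $\|f-f*\psi_m\|_q\le Ce^{-\delta_0m}$. Consequently,

$$\|f(\cdot+y)-f\|_q\le C\big(e^{-\delta_0m}+|y|\lambda^{-m}\big).$$

For $|y|\le1$, choose $m$ with $\lambda^m\asymp|y|^{1/2}$. Since $f$ has compact support, (11) follows.

## Appendix C. Derivation of the overlap estimate

Two kinds of digit sequence contribute to the $L^\kappa$ norm at the same exponential rate. Heavy sequences have large individual weight and are few. Smooth sequences are numerous and spread their mass evenly. We first show that heavy sequences from different branches rarely meet. We then show that leaving the smooth regime has an exponential cost.

### C.1. Heavy words rarely meet

Fix $h$ with $\mathcal H(\varrho)<h<\chi$. Call a block $u\in\Sigma^L$ *heavy* if $\varrho_u\ge e^{-hL}$. There are at most $e^{hL}$ heavy blocks. By Chernoff's bound, the other blocks have total $\varrho$-mass at most $e^{-c_1L}$, with $c_1>0$ independent of $L$.

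Call $u,u'\in\Sigma^m$ *partners* if $u_0\ne u'_0$ and $|x_u-x_{u'}|\le(2R+2)\lambda^m$.

**Lemma 4.** *There are $\eta,\delta_1>0$ such that the following holds for each large $L$ and all sufficiently large $m=kL$. Let $\mathcal G\subset\Sigma^m$ consist of the words in which at most $\eta k$ of the $k$ blocks are not heavy. Then there is $\mathcal B\subset\mathcal G$ with $\|\nu_{\mathcal B}\|_{\kappa,m}\le e^{-\delta_1m}$ such that $\mathcal G\setminus\mathcal B$ contains no pair of partners.*

*Proof.* Put $\omega=1$ on heavy blocks and $\omega=|\Sigma|^{-L}$ on the other blocks of $\Sigma^L$. Then $|\omega|_\infty\le1$, and $|\omega|_1\le e^{hL}+1\le\lambda^{-L}$ for large $L$. By (B.3) with $q=\infty$, every cell of level $m$ has $\omega^k$-mass at most $e^{o(m)}$. Hence

$$\text{each such cell contains }x_u\text{ for at most }|\Sigma|^{\eta m}e^{o(m)}\text{ words }u\in\mathcal G.\tag{C.1}$$

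For $e\in\Sigma'$, let $b(e)=\sum_{d'-d=e}\sqrt{\varrho_d\varrho_{d'}}$. We have $b(0)=1$. For $e\ne0$ the Cauchy–Schwarz inequality gives $b(e)<1$, because $\varrho$ differs from its translates. Fix $z>1$ such that $zb(e)\le1$ for all $e\ne0$, and $ze^h<1/\lambda$.

For a word $e\in(\Sigma')^L$ with $N(e)$ non-zero entries, define

$$\Omega(e)=z^{N(e)}\sum_{u'-u=e}\omega(u)\omega(u')\sqrt{\varrho_u\varrho_{u'}},$$

where words are subtracted entry by entry. Then $\Omega(e)\le z^{N(e)}\prod_jb(e_j)\le1$. Also, for large $L$,

$$|\Omega|_1\le z^L\Big(\sum_u\omega(u)\sqrt{\varrho_u}\Big)^2\le z^L\sum_u\omega(u)^2\le z^L(e^{hL}+1)\le\lambda^{-L}.$$

By (B.3), the interval $|x|\le(2R+2)\lambda^m$ has $\Omega^k$-mass at most $e^{o(m)}$. By (R2), partners differ in more than $\sigma_*m$ positions. Therefore

$$\sum_{\text{partners }u,u'\in\mathcal G}\sqrt{\varrho_u\varrho_{u'}}\le|\Sigma|^{2\eta m}z^{-\sigma_*m}e^{o(m)}.\tag{C.2}$$

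Let $\mathcal B$ consist of those $u\in\mathcal G$ that have a partner $u'\in\mathcal G$ with $\varrho_{u'}\ge\varrho_u$. Removing $\mathcal B$ leaves no pair of partners, and (C.2) bounds $\sum_{u\in\mathcal B}\varrho_u$. Recall that $\varrho_u=\lambda^{m(1-\kappa)}p_u^\kappa$. Hölder's inequality in each cell, together with (C.1), gives

$$\|\nu_{\mathcal B}\|_{\kappa,m}^\kappa\le|\Sigma|^{(\kappa+1)\eta m}z^{-\sigma_*m}e^{o(m)}.$$

It remains to choose $\eta$ with $|\Sigma|^{(\kappa+1)\eta}\le z^{\sigma_*/2}$. ∎

### C.2. The cost of leaving the smooth regime

Fix $q_0\in(1,\kappa)$, and choose $K$ so that (B.6) holds for $q_0$. Take $\sigma_0,\delta_0$ from Lemma 3 for this $K$ and $q=\kappa$. Given $\theta>0$, set

$$\zeta=\tfrac14\min\{\theta,\delta_0\},\qquad \sigma=\min\Big\{1,\sigma_0,\frac\theta{4\chi}\Big\},\qquad r_0=\Big\lceil\frac2\sigma\Big\rceil,\qquad c_2=\frac{(q_0-1)\zeta}2.$$

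Let $\ell$ be a large multiple of $2K$. A word of length $\ell$ is called a *segment*. Constants $C$ below do not depend on $\ell$.

Let $x'_u$ be the sum $x_u$ with the reserved positions omitted. Call a segment $u$ *smooth* if

$$\nu'_\ell\big(B_\ell(x'_u)\big)\le\lambda^\ell e^{\zeta\ell},$$

and *rough* otherwise. Let $T$ be the set of smooth segments.

Smoothness does not depend on the reserved digits. Thus $\nu_T=\nu'_T*\beta_{A_0}$, where $A_0$ is the set of reserved positions below $\ell$, and $\nu'_T$ is the restriction of $\nu'_\ell$ to the points $x'_u$ with $u\in T$. For large $\ell$,

$$\|\nu'_T\|_{q,\ell}\le2e^{\zeta\ell}\quad(1\le q\le\infty),\qquad \|\nu_{T^c}\|_{\kappa,\ell}\le e^{\zeta\ell},\qquad \nu_{T^c}(\mathbb R)\le e^{-c_2\ell}.\tag{C.3}$$

The first bound holds because $\nu'_T$ has total mass at most $1$ and gives mass at most $\lambda^\ell e^{\zeta\ell}$ to every interval of length $\lambda^\ell$. The second follows from (B.4). The third follows from (B.6) and Markov's inequality, which gives

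$$\nu_{T^c}(\mathbb R)\le Ce^{-(q_0-1)\zeta\ell}\|\nu'_\ell\|_{q_0,\ell}^{q_0}.$$

A *pattern* $\pi$ specifies which of $r$ consecutive segments are smooth. Let $\nu_\pi$ be the measure $\nu_U$ for the set $U$ of all words with this pattern. Call $\pi$ *costly* if $r\ge r_0$ and the proportion of rough segments, counted from the left, reaches $\sigma/2$ for the first time at the last segment.

**Lemma 5.** *There is $\delta_2>0$, independent of $\ell$, such that for large $\ell$ every costly pattern of $r$ segments satisfies $\|\nu_\pi\|_{\kappa,r\ell}\le e^{-\delta_2r\ell}$.*

*Proof.* Put $m=r\ell$. By (B.5),

$$\|\nu_\pi\|_{\kappa,m}\le C\|\nu_\pi*(\psi_m-\psi_{m/2})\|_\kappa+C\|\nu_\pi\|_{\kappa,m/2}.\tag{C.4}$$

There are at most $\sigma r/2+1\le\sigma r$ rough segments. Let $A$ be the set of reserved positions in the smooth segments. It omits at most $\sigma_0m$ of the reserved positions below $m$.

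We have $\nu_\pi=\alpha*\beta_A$, where $\alpha$ is a convolution of $r$ rescaled copies of $\nu'_T$ and $\nu_{T^c}$. By (B.2) and (C.3),

$$\|\alpha\|_{\kappa,m}\le(Ce^{\zeta\ell})^r\le e^{2\zeta m}.$$

Lemma 3 now bounds the first term of (C.4) by $Ce^{-\delta_0m/2}$.

The first $\lceil r/2\rceil\le2r/3$ segments contain fewer than $\sigma r/3$ rough ones. The remaining segments therefore contain at least $\sigma r/6$ rough ones. By (C.3), their factor in $\nu_\pi$ has total mass at most $e^{-c_2\sigma m/6}$. By (B.1) and (B.4),

$$\|\nu_\pi\|_{\kappa,m/2}\le\|\nu_{m/2}\|_{\kappa,m/2}\,e^{-c_2\sigma m/6}\le e^{-c_2\sigma m/6+o(m)}.$$

Here the $o(m)$ does not depend on $\ell$, and $m\ge\ell$. We may thus take $\delta_2=\min\{\delta_0/4,\ c_2\sigma/12\}$. ∎

### C.3. Proof of Proposition 2

Group the segments into blocks of length $L=r_0\ell$. Call a block smooth if all its segments are smooth. Put

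$$N=\lfloor n/\ell\rfloor,\qquad k=\Big\lfloor\frac{\sigma N}{2r_0}\Big\rfloor,\qquad m=kL.$$

We first fix $\ell$ large and then let $n\to\infty$, so that $m/n\to\sigma/2$. The *head* of a word in $\Sigma^{N\ell}$ consists of its first $k$ blocks. Assign each word to the first of the following classes that applies.

**Class $U_1$: at most $\sigma N$ segments are rough.** There are at most $2^N$ patterns. In the norm $\|\cdot\|_{\infty,\ell}$, a smooth segment contributes at most $2e^{\zeta\ell}$ and a rough one at most $\lambda^{-\ell}$. By (B.2),

$$\|\mu_{U_1}\|_{\infty,n}\le C^N\lambda^{-\ell}e^{(\zeta+\sigma\chi)n}\le e^{\theta n}$$

for large $\ell$ and $n$, because $\zeta+\sigma\chi\le\theta/2$.

**Class $U_2$: the head has at least $\eta k/2$ smooth blocks.** Fix a pattern in this class. It has more than $\sigma N$ rough segments, so more than $\sigma N/2$ of them lie beyond the head.

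Start at the first smooth block of the head, and move right until the proportion of rough segments first reaches $\sigma/2$. This happens no later than the end of the word, and the stretch traversed is costly. It ends with a rough segment, so it cuts no smooth block. Repeat from the next uncovered smooth block of the head.

We obtain disjoint costly stretches of total length at least $\eta m/2$. Apply Lemma 5 to these stretches, and bound every other segment by $\nu_\ell$. Using (B.2) and summing over patterns, we get

$$\|\nu_{U_2}\|_{\kappa,N\ell}\le\big(C\max\{1,\|\nu_\ell\|_{\kappa,\ell}\}\big)^Ne^{-\delta_2\eta m/2}.$$

By (B.4) the bracket is $e^{o(\ell)}$, while $\delta_2$, $\eta$ and $\sigma$ do not depend on $\ell$. For large fixed $\ell$, the right side is therefore exponentially small in $n$.

**Class $U_3$: the head has at least $\eta k/2$ blocks that are neither smooth nor heavy.** Let $E\subset\Sigma^L$ be the set of such blocks. Its $p$-mass is at most $r_0e^{-c_2\ell}$, and its $\varrho$-mass is at most $e^{-c_1L}$. Put

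$$c_3=\min\Big\{\frac{c_2}{2r_0},\frac{c_1}\kappa\Big\},\qquad \omega(u)=p_u\big(1+e^{c_3L}\mathbf 1_E(u)\big).$$

For large $\ell$, both $|\omega|_1$ and $\lambda^{-L(1-1/\kappa)}|\omega|_\kappa$ are at most $2$. Let $H\subset\Sigma^m$ be the set of heads occurring in this class. Then $\nu_H\le e^{-c_3\eta m/2}\omega^k$, so (B.3) gives

$$\|\nu_H\|_{\kappa,m}\le2^{m/L}e^{-c_3\eta m/2+o(m)}.$$

This too is exponentially small for large fixed $\ell$.

**Classes $U_4$ and $U_5$.** Every remaining head has fewer than $\eta k$ non-heavy blocks, so it belongs to the set $\mathcal G$ of Lemma 4. Put the word in $U_4$ if its head lies in $\mathcal B$, and in $U_5$ otherwise.

By these bounds, Lemma 4 and (B.4), there is $\delta>0$ such that

$$\|\mu_{U_2\cup U_3\cup U_4}\|_{\kappa,n}\le Ce^{-\delta n}.$$

All words of $U_5$ that send mass to a given interval $B_n(x)$ have the same first digit, since otherwise two of their heads would be partners. Thus $U_5$ contributes to at most one of the numbers $\mu_d(B_n(x))$. It follows that

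$$J_n(x)\le\lambda^{-n}\sum_{i=1}^4\mu_{U_i}(B_n(x))\le e^{\theta n}+\lambda^{-n}\mu_{U_2\cup U_3\cup U_4}(B_n(x)).$$

This proves (10) for large $n$. Enlarging $C$ covers the remaining $n$. ∎
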